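# Exact Fisher Matrices for Randomly Oriented Error Covariances, and a Stationary Covariance for which the Forecast Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher forecasts for data with errors in both coordinates usually linearise the model across the errors. We remove this approximation for $N$ independent latent points observed with gaussian errors of any size. A tail condition is needed, which any bounded population on a bounded curve satisfies. The covariance between points may have any structure with bounded spectrum, provided it is randomly oriented with respect to the data index. As $N\to\infty$, the Fisher matrix per point becomes that of a single point with an effective error covariance, plus an explicit correction, and the likelihood surface becomes gaussian with this curvature. This holds whenever the equations for the effective covariance have a unique solution. Otherwise it holds along subsequences, at all but countably many noise levels. Some condition on orientation is necessary. We construct a smooth model, with stationary finite-range errors on a periodic four-dimensional lattice, in which parameter values many forecast standard deviations apart remain almost indistinguishable as $N\to\infty$.

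## 1 Introduction

A Fisher forecast makes two claims: that a certain matrix is the information in an experiment, and that its inverse is the covariance the experiment will deliver. For gaussian data with mean $\mu$ and covariance $C$, the matrix is (Tegmark, Taylor & Heavens 1997)
$$F_{\alpha\beta}=\mu_{,\alpha}^TC^{-1}\mu_{,\beta}+\tfrac12{\rm Tr}\,(C^{-1}C_{,\alpha}C^{-1}C_{,\beta}).\tag{1}$$
Heavens et al. (2014) extended this to data $(X,Y)$ with arbitrarily correlated errors in both parts. They replace $C$ by
$$R=C_{YY}-C_{XY}^TT^T-TC_{XY}+TC_{XX}T^T,\qquad T=\partial\mu/\partial x .$$
Their derivation linearises $\mu$ across the errors in $X$, and takes the population of true $x$ to be flat or gaussian. Without these approximations the likelihood is a high-dimensional non-gaussian integral that does not factorise, and neither claim is evident.

The importance of the population was stressed by Gull (1989) and by Bartlett & Desmond (2023). For arbitrary covariance, Han & Zhang (2026) estimate it at a rate that is optimal up to logarithms. In the related problem of linear regression with an unknown prior, Lee & Deb (2026) obtain limit distributions when there are few coefficients per observation, and Fan et al. (2025) analyse designs with independent entries to leading order.

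For randomly oriented couplings, statistical physics predicts that each latent variable sees an effective gaussian error (Opper & Winther 2001; Takeda, Uda & Kabashima 2006). The resulting formula for the mutual information was proved for special ensembles by Barbier et al. (2018), and for narrow spectra by Li et al. (2022). These are laws of large numbers, whereas the Fisher matrix depends on fluctuations smaller by a factor $N^{-1/2}$.

Here we compute those fluctuations. The blocks $C_{XX}$, $C_{XY}$ and $C_{YY}$ are arbitrary bounded matrices, conjugated by one common random rotation, and nothing is assumed small. Under the conditions stated in Theorem 1, this gives the exact limiting Fisher matrix and proves that it describes the posterior. Theorem 2 shows that for a specially oriented covariance, even the exact Fisher matrix can understate the errors by an arbitrarily large factor.

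Section 2 derives the formula, Section 3 gives examples, and Section 4 concludes. Longer proofs are in the appendices. To apply the result, solve equation (3) and evaluate equation (5).

## 2 Formalism for Errors of Any Size

### 2.1 Model and main result

The data are
$$Z_i=U_i+\xi_i\in\mathbb R^r,\qquad i=1,\dots,N.\tag{2}$$
The $U_i$ are independent with density $p_\theta$, and $\xi\sim\mathcal N(0,C)$ is independent of them. In curve fitting, $Z_i=(X_i,Y_i)$ and $U_i=(x_i,\mu(x_i,\theta))+\varepsilon_i$, where $\varepsilon_i$ is the part of the gaussian error that is independent between points. The parameters may enter the curve, the population and the covariance of $\varepsilon_i$, but not $C$.

An $r\times r$ matrix acts on $\mathbb R^{Nr}$ point by point, and an $N\times N$ matrix acts on the data index. We write ${\rm tr}\,M=N^{-1}\sum_iM_{ii}$ for the $r\times r$ average of the diagonal blocks, and ${\rm Tr}$ for the ordinary trace. We assume:

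**(A1)** The family $p_\theta$ is differentiable in quadratic mean at the true value $\theta_0$. For $p=p_{\theta_0}$, $\ln p$ is a negative-definite quadratic form plus a function whose derivatives of every order $\ge1$ are bounded.

**(A2)** $C=OC_NO^T$, where $O$ is uniform on $SO(N)$ and known to the observer. The matrices $C_N$ are deterministic, with spectra in a fixed compact subset of $(0,\infty)$. The limit $m(w)=\lim{\rm tr}\,(C_N+w)^{-1}$ exists for every positive-definite $r\times r$ matrix $w$.

The condition on $\ln p$ holds whenever $(x,\mu(x,\theta_0))$ is bounded and $\varepsilon_i$ is non-degenerate, since the derivatives are then cumulants of a bounded variable. A singular $C$ is handled by moving part of $\varepsilon$ into $\xi$. The limit $m$ always exists along a subsequence.

The *one-point model* is $V=U+\zeta$, with $U\sim p_\theta$ and independent $\zeta\sim\mathcal N(0,\tau)$. Let $q$ be the density of $V$, let $\mathbb E_1$ denote expectation in this model, and put $J(\tau)=\mathbb E_1[\nabla\ln q\,\nabla\ln q^T]$. Let $I_{\theta\theta},I_{\theta\tau},I_{\tau\tau}$ be the blocks of its Fisher matrix. Here symmetric matrices such as $\tau$ are regarded as vectors, with inner product ${\rm Tr}(ab)$.

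The effective covariance is fixed by the following equations for positive-definite $\tau$ and $w$:
$$J(\tau)=(\tau+w)^{-1}=m(w).\tag{3}$$
Define three operators on symmetric matrices:
$$H_1a=\tfrac12JaJ,\qquad H_\infty a=\tfrac12\lim{\rm tr}\,[(C+w)^{-1}a(C+w)^{-1}],\qquad K=H_1^{-1}-H_\infty^{-1}.\tag{4}$$
The limit exists, and $-2H_\infty$ is the derivative of $m$. The operators $H_1$ and $H_\infty$ are the trace term of (1), for one point and per point of the whole sample respectively. Finally, put
$$\boxed{\ \mathcal F=I_{\theta\theta}+I_{\theta\tau}\,(1-KI_{\tau\tau})^{-1}K\,I_{\tau\theta}\ }\tag{5}$$

**Theorem 1.** *Assume (A1) and (A2). Let $L$ be the exact likelihood of (2), and $F_N$ its Fisher matrix at $\theta_0$, given $O$. If (3) has a unique solution, then the inverse in (5) exists and the following hold.*

*(i) $F_N/N\to\mathcal F$ in probability.*

*(ii) There are statistics $\Delta_N$, converging in law to $\mathcal N(0,\mathcal F)$, such that for every $\lambda$*
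$$\ln\frac{L(\theta_0+\lambda/\sqrt N)}{L(\theta_0)}=\lambda\cdot\Delta_N-\tfrac12\lambda^T\mathcal F\lambda+o_P(1).\tag{6}$$

*(iii) Suppose also that $\mathcal F$ is invertible, and that $\theta_0$ is interior to a compact parameter set on which $\theta\mapsto p_\theta$ is weakly continuous and one-to-one. For any continuous positive prior density, the total variation distance between the posterior of $\sqrt N(\theta-\theta_0)$ and $\mathcal N(\mathcal F^{-1}\Delta_N,\mathcal F^{-1})$ tends to zero in probability.*

*Without uniqueness, every sequence of sample sizes has a subsequence with the following property. For all but countably many $s>0$, the same conclusions hold for the covariance $C/s$, with one of the solutions of its equations (3).*

Probabilities refer to $O$ and the data jointly.

### 2.2 The posterior at a typical noise level

Let $\varphi$ be a smooth compactly supported function minus its mean, and put $S=N^{-1/2}\sum_i\varphi(U_i)$. Write $\langle\cdot\rangle$ and ${\rm Cov}$ for the mean and covariance given $(Z,O)$, at $\theta_0$. Let $\mathcal F(\varphi)$ be (5) for a single parameter with score $\varphi$. We shall prove that
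$$\langle e^{itS}\rangle-e^{it\langle S\rangle-vt^2/2}\to0\ \text{ in probability},\qquad v=\mathbb E\varphi^2-\mathcal F(\varphi).\tag{7}$$

We work at noise level $C/s$, and until §2.6 we write simply $C$ for this matrix. Put
$$\Omega=C^{-1},\quad \hat U=\langle U\rangle,\quad e=U-\hat U,\quad \Sigma=\langle ee^T\rangle,\quad b=\Omega(Z-\hat U).$$
Then $\xi=Cb-e$, and the posterior density of $U$ is proportional to
$$\prod_ip(U_i)\,\exp\big(b\cdot e-\tfrac12e^T\Omega e\big).\tag{8}$$
Let $e'$ be an independent posterior copy of $e$. For $x,y\in\mathbb R^{Nr}$ define $[x,y]=N^{-1}\sum_ix_iy_i^T$, and set
$$P=[e,e],\qquad W=[\Omega e,e].$$

Call $M$ *equivariant* if $M=OM_NO^T$, with $M_N$ deterministic and bounded in norm. For such $M$, every coordinate of $U$, $\hat U$, $Me$ and $Mb$ has bounded moments of all orders.

For fixed $M\succeq0$, $\mathbb E\,e^TMe$ decreases with $s$. By Helly's theorem we may therefore pass to a subsequence on which $\mathbb EP\to P_*$ and $\mathbb EW\to W_*$ for every $s$. Call $s$ *regular* if these limits are continuous there. Only countably many $s$ are not regular.

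Below, $\Phi$ ranges over the functions $\cos tS$ and $\sin tS$ with rational $t$.

**Lemma 1.** *Given any subsequence, almost every regular $s$ has a further subsequence on which the following hold for every equivariant $M$.*

*(a) $(e^TMe-\mathbb E\,e^TMe)/N\to0$ in every $L^p$.*

*(b) The variables $e^TMe'$, $e^TMb$ and $e^TMe-\langle e^TMe\rangle$ are $O(\sqrt N)$ in $L^2$. Moreover $x\cdot e=o(\sqrt N)$ in every $L^p$, uniformly over unit vectors $x$ that are independent of $e$ given the data.*

*(c) $\mathbb E|{\rm Cov}(U,\Phi)|^2=O(1)$ for each $\Phi$. If $y_i$ is a given product of two coordinates of $(e_i,(\Omega e)_i)$, then $N^{-1}\sum_i\mathbb E|\langle e\,y_i\rangle|^{3/2}=O(1)$.*

The proof is in Appendix A. Fix such an $s$ and subsequence.

### 2.3 Identities from rotation

Call a function *tame* if it is smooth and it and all its derivatives grow at most polynomially. The *slow* variables are those built from the $\Phi$ and $\langle\Phi\rangle$ by finitely many steps of two kinds:

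* taking a tame function of slow variables;
* taking an average $N^{-1}\sum_if(x_i;\Theta)$, where $f$ is tame, $\Theta$ is a possibly empty list of slow variables, and $x_i$ lists the $i$th blocks of finitely many of the vectors $U,\hat U,Me,Mb$.

A *local field* is a vector $h$ with $h_i=f(U_i,\hat U_i,b_i;\Theta)\in\mathbb R^r$, for such $f$ and $\Theta$.

**Lemma 2.** *Let $\Theta$ be slow. Let $h$ be a local field, with $E_h=0$, or let $h=Me$, with $E_h=[Me,e]-({\rm tr}\,M)P$. Then*
$$\mathbb E\,\Theta\big\{[h,\Omega e]P-[h,e]W-[h,b][Cb,e]+[h,Cb][b,e]+E_h\big\}=o(N^{-1/2}).\tag{9}$$
*For a local field we also have*
$$\mathbb E\,\Theta\big\{[h,b][Cb,b]-[h,Cb][b,b]\big\}=o(1).\tag{10}$$

The proof, in Appendix B, rotates $C$ while moving the data so that $\hat U$ and $b$ barely change.

The logarithm of (8) has bounded Hessian, so the Cramér–Rao inequality gives $\Sigma\succeq c>0$. Thus $P_*$ is invertible. Let $\chi$ be a smooth cutoff function of $(P,W)$, with small support and equal to one near $(P_*,W_*)$. On its support, let $\Gamma$ be the symmetric part of $WP^{-1}$. Extend $\Gamma$ and $P^{-1}$ to tame functions that stay close to their limits.

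Write $X\approx Y$ if $\mathbb E\chi\Theta(X-Y)=o(N^{-1/2})$ for every slow $\Theta$. Such relations may be multiplied by slow variables.

For $h=Me$, the two terms of (9) containing $b$ are negligible, by Lemma 1(b). Taking $h=e$, then $h=Me$, then a local field, we obtain in turn
$$WP^{-1}\approx\Gamma,\tag{11}$$
$$N^{-1}e^TM^T(\Omega+P^{-1}-\Gamma)e\approx N^{-1}{\rm Tr}\,M,\tag{12}$$
$$N^{-1}h\cdot(\Omega-\Gamma)e\approx\mathcal R_h:={\rm Tr}\big\{([h,b][Cb,e]-[h,Cb][b,e])P^{-1}\big\}.\tag{13}$$

### 2.4 Leading order

Put $\gamma=W_*P_*^{-1}$ and $\beta=P_*^{-1}-\gamma$. Both are symmetric by (11). Let $\bar\Sigma=\mathbb E\,O^T\Sigma O$ and $\bar\Omega=O^T\Omega O$.

Since $M$ is arbitrary in (12), $(\bar\Omega+\beta)\bar\Sigma-1$ has trace norm $o(N)$. Hence so does $\bar\Omega+\beta-\bar\Sigma^{-1}$. Comparison with the best linear estimate of $U$ gives $\bar\Sigma^{-1}\succeq\bar\Omega+({\rm Var}\,U_1)^{-1}$. Applying ${\rm tr}$ shows that $\beta\succeq({\rm Var}\,U_1)^{-1}$.

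With $B=(\Omega+\beta)^{-1}$, Lemma 1(a) now gives
$$N^{-1}\big(e^TMe-{\rm Tr}\,MB\big)\to0.\tag{14}$$
In particular $(\gamma+\beta)^{-1}=\lim{\rm tr}\,B$, so $\gamma$ obeys the same spectral bounds as $\Omega$.

Set $\tau=\gamma^{-1}$ and $w=\beta^{-1}$. They lie in a compact set of positive-definite matrices, locally uniformly in $s$, and
$$P_*=\tau-\tau(\tau+w)^{-1}\tau=w-w(\tau+w)^{-1}w.\tag{15}$$
Since $\lim{\rm tr}\,B=w-w\,m(w)\,w$, the second equation of (3) follows.

For the first equation, consider the probability density
$$\pi(u)\propto p(u)\exp\big\{b\cdot u-\tfrac12(u-\hat u)^T\Gamma(u-\hat u)\big\}$$
on $\mathbb R^r$, with parameters $(\hat u,b,\Gamma)$. Write $\pi f$ for the mean of $f$ under it.

**Lemma 3.** *For every tame $f(u,\hat u,b)$ there is a tame $h(u,\hat u,b;\Gamma)$ with ${\rm div}_u(h\pi)=(f-\pi f)\pi$.*

This is proved in Appendix C. Use $h$ as a local field, and write $\pi_i$ for $\pi$ at $(\hat U_i,b_i,\Gamma)$. The logarithmic gradients of $\prod_i\pi_i$ and of (8) differ by $(\Omega-\Gamma)e$. Integrating by parts in (8) and using (13) gives
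$$\mathbb E\,\chi\Theta\,\frac1N\sum_i(f_i-\pi_if)=-\frac1N\mathbb E\,\chi\,h\cdot\nabla_U\Theta+\mathbb E\,\chi\Theta\,\mathcal R_h+o(N^{-1/2}).\tag{16}$$
The $U$-derivatives of $\chi$ and $\Gamma$ contribute only $O(1/N)$, because averages have $U$-gradients of order $N^{-1/2}$.

Take $\Theta$ to be the average on the left of (16). It follows that this average tends to zero in probability. So in any limit of the empirical law of $(U_i,\hat U_i,b_i)$, the conditional density of $U$ given $(\hat U,b)$ is
$$p(u)\,g_\tau(V-u)/q(V),\qquad V=\hat U+\tau b,$$
where $g_\tau$ is the gaussian density.

The marginal density of $U$ is $p$. The law $\nu$ of $V$ therefore satisfies $g_\tau*(\nu/q)=1$, and uniqueness of Laplace transforms gives $\nu=q$. Also $N^{-1}\sum_ie_i\,g(\hat U_i,b_i)\to0$ for every tame $g$, by Lemma 1(b).

The limit is therefore the one-point model, with
$$\hat U=\mathbb E_1[U|V],\qquad b=-\nabla\ln q(V),\qquad \zeta=\tau b-e.$$
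Tweedie's formula ${\rm Var}(U|V)=\tau+\tau(\nabla^2\ln q)\tau$ gives $P_*=\tau-\tau J\tau$. Comparison with (15) proves the first equation of (3).

We need one more limit. We have $[b,b]\to J$. Since $[\xi,\Omega\xi]\to1$, we also have $[Cb,b]\to1-W_*^T=\tau J$. Applying (10), with $\Theta$ an entry of the matrix in braces, gives
$$[h,Cb]-[h,b]\,\tau\to0.\tag{17}$$

### 2.5 Fluctuations

Now take $\Theta=\Psi\,(\Phi-\langle\Phi\rangle)$, where $\Psi$ is a polynomial in finitely many of the posterior means $\langle\Phi_j\rangle$. Let $\hat\chi=\chi(\langle P\rangle,\langle W\rangle)$. Passing to a subsequence, define
$$\delta X=\lim\sqrt N\,\mathbb E[\hat\chi\Theta X],\qquad D=\lim\mathbb E[\Psi\,\Phi'(S)].$$
We use three facts about $\delta$.

First, $\sqrt N(\chi-\hat\chi)$ is bounded in $L^2$ and tends to zero in probability. We may thus replace $\chi$ by $\hat\chi$ in (11)–(13) and (16).

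Second, $\delta$ vanishes on functions of the data. Expanding about posterior means, and using Lemma 1(a,b), shows that $\delta$ obeys the chain rule on tame functions of the forms $e^TMe/N$. The same expansion applies to the dependence of $N^{-1}\sum_i\pi_if$ on $\Gamma$. By (11),
$$\delta\Gamma=(\delta W-\gamma\,\delta P)P_*^{-1}.$$

Third, gaussian integration by parts in $Z$ gives
$$\mathbb E\,\Theta\big\{b^TMe-e^T\Omega Me+{\rm Tr}(M\Sigma\Omega)\big\}=\mathbb E\,(Me)\cdot\nabla_Z\Theta .$$
Since $\nabla_Z\langle\Phi\rangle=\Omega\,{\rm Cov}(U,\Phi)$, the right side is $o(\sqrt N)$ by Lemma 1(b,c). Therefore
$$\delta[b,e]=\delta W,\qquad \delta[Cb,e]=\delta P.$$

We can now evaluate (16). Put $f^\circ=f-\mathbb E_1[f|V]$, so that $\mathbb E_1[f^\circ g]=-\mathbb E_1[h\cdot\nabla_ug]$ for tame $g$. There are three contributions to $\delta(N^{-1}\sum_if_i)$:

* The gradient of $\Theta$ contributes $D\,\mathbb E_1[f^\circ\varphi]$.
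* The terms $\pi_if$ contribute $-\tfrac12\mathbb E_1[f^\circ\,e^T\delta\Gamma\,e]$.
* By (17), $\delta\mathcal R_h=-\mathbb E_1[h^T\delta\Gamma\,\tau b]=\mathbb E_1[f^\circ\,e^T\delta\Gamma\,\tau b]$.

The last two combine to $-\frac12\mathbb E_1[f^\circ\,\zeta^T\delta\Gamma\,\zeta]$. Put $z=-\tau\,\delta\Gamma\,\tau$, and let $\varrho_z(\zeta)$ be the score of $g_\tau$ when $\tau$ moves in direction $z$. We have shown that
$$\delta\Big(\frac1N\sum_if_i\Big)=\mathbb E_1\big[f^\circ\,(D\varphi+\varrho_z)\big].\tag{18}$$
Thus the one-point posterior responds as if $\theta$ had moved by $D$ and $\tau$ by $z$.

To find $z$, take $f=ee^T$. The right side of (18) is then the mean variation of ${\rm Var}(U|V)$ at fixed $V$. Tweedie's formula and the heat equation give
$$\delta P=z-zJ\tau-\tau Jz+2\tau y\tau,\qquad y:=I_{\tau\theta}D+I_{\tau\tau}z.$$
Put $\delta\beta=\delta(P^{-1}-\Gamma)$ and $\delta w=-w\,\delta\beta\,w$. Differentiating the first equality of (15) and comparing, we find
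$$y=H_1(z+\delta w).$$

Next use (12) with $M^T=aB$, for an arbitrary symmetric $r\times r$ matrix $a$. With (14) this gives $\delta P=-\lim{\rm tr}(B\,\delta\beta\,B)$, which is the variation of $w-w\,m(w)\,w$. By the second equality of (15), $(\tau+w)^{-1}$ and $m(w)$ therefore have the same variation. That is,
$$H_1(z+\delta w)=H_\infty\,\delta w.$$
Eliminating $\delta w$ leaves $z=Ky$. Together with (18) for $f=\varphi$, this gives
$$(1-KI_{\tau\tau})z=KI_{\tau\theta}D,\qquad \lim\mathbb E[\Psi\,{\rm Cov}(S,\Phi)]=(\mathbb E\varphi^2-I_{\theta\theta})D-I_{\theta\tau}z.\tag{19}$$

### 2.6 Completion of the proof

*Invertibility.* For almost every $s$, the argument above applies to each $\varphi$ in a countable set that is dense among the centred functions in $L^2(p)$.

The function $\varphi_a={\rm Tr}(a\nabla^2p)/2p$ has $I_{\tau\theta}=I_{\tau\tau}a$. The operator $I_{\tau\tau}$ is invertible, since ${\rm Tr}(a\nabla^2q)\equiv0$ forces $a=0$ by Fourier transformation. Hence the vectors $I_{\tau\theta}$ from our countable set span the symmetric matrices.

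Taking $\Psi=1$ and $\Phi=\sin S$ gives $D\ne0$. So by (19), the range of $1-KI_{\tau\tau}$ contains that of $K$. Since $a=(1-KI_{\tau\tau})a+KI_{\tau\tau}a$, the operator is onto, and so invertible.

*Gaussianity at almost every $s$.* Equation (19) now reads
$$\mathbb E\,\Psi\,\{{\rm Cov}(S,\Phi)-v\langle\Phi'\rangle\}\to0 .$$
The variables $\langle\Phi_j\rangle$ determine the posterior law of $S$. Every limit of this random law therefore satisfies ${\rm Cov}(S,e^{itS})=ivt\langle e^{itS}\rangle$ for all $t$, almost surely. This differential equation for the characteristic function proves (7).

It also shows that $0\le\mathcal F(\varphi)\le\mathbb E\varphi^2$. This extends by continuity to $\varphi_a$, for which $\mathcal F(\varphi_a)$ is the quadratic form of $I_{\tau\tau}(1-KI_{\tau\tau})^{-1}$. The inverse in (5) is thus locally uniformly bounded. It exists, and (5) is continuous, at every limit of these solutions.

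*The remaining noise levels.* Let $s_0$ be regular, or let $s_0=1$ when (3) has a unique solution. In either case $(\tau,w)$ converges as $s\to s_0$, to a solution at $s_0$.

Along any subsequence we can choose $s_-<s_0<s_+$, as close as we like, and a further subsequence on which (7) holds at $s_\pm$. The three experiments can be nested, so
$$\mathbb E\big(\langle S\rangle_{s_+}-\langle S\rangle_{s_0}\big)^2\le v(s_-)-v(s_+)+o(1).$$
Conditioning (7) at $s_+$ on the data at $s_0$, and letting $s_\pm\to s_0$, proves (7) at $s_0$. Approximation in $L^2(p)$ extends it to every centred square-integrable $\varphi$.

*Parts (i) and (ii).* Let $\varphi$ be the score of $p_\theta$ in direction $\lambda$. The score of $L$ is then $\sqrt N\langle S\rangle$; define $\lambda\cdot\Delta_N=\langle S\rangle$.

By (7) and uniform integrability of $S^2$, the posterior variance of $S$ tends to $v$ in $L^1$. This proves (i). Taking expectations in (7) gives the limit law of $\Delta_N$.

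The likelihood ratio for $U$ is uniformly integrable and equals $\exp\{S-\frac12\mathbb E\varphi^2+o_P(1)\}$ (van der Vaart 1998, Theorem 7.2). The ratio for $Z$ is its posterior mean, so (7) gives (6). This passage from complete to observed data follows Le Cam & Yang (1988).

*Part (iii).* The statistic $N^{-1}\sum_j\exp(ik\cdot Z_j+\frac12k^TC_{jj}k)$ has mean $\hat p_\theta(k)$, the characteristic function of $p_\theta$. By Hoeffding's inequality and gaussian concentration, it has sub-gaussian errors of scale $N^{-1/2}$, uniformly in $\theta$.

The information in $p_\theta$ is at least $\mathcal F$, and so is invertible. With identifiability and compactness, this gives finitely many $k$ for which $\max_k|\hat p_\theta(k)-\hat p_{\theta_0}(k)|\ge c|\theta-\theta_0|$.

Restrict to the event that all these statistics lie within $c\Lambda/(2\sqrt N)$ of their means at $\theta_0$. Its probability is close to one for large $\Lambda$. On this event, the likelihood ratio at $|\lambda|>\Lambda$ has expectation $O(e^{-c'|\lambda|^2})$, so that region carries negligible posterior mass. On $|\lambda|\le\Lambda$, equation (6) and uniform integrability give convergence in $L^1(d\lambda)$, in probability. This proves (iii). ∎

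## 3 Example Applications

### 3.1 Straight lines and weak correlations

For a straight line with a gaussian population, $U\sim\mathcal N(\bar u,w_0)$. Then $J(\tau)=(\tau+w_0)^{-1}$, so (3) has a unique solution, with $w=w_0$. Since $I_{\tau\tau}=H_1$, equation (5) becomes
$$\mathcal F_{\alpha\beta}=\bar u_{,\alpha}^T\,m(w_0)\,\bar u_{,\beta}+{\rm Tr}\,(w_{0,\alpha}\,H_\infty w_{0,\beta}).$$
This is the limit per point of (1) for the total covariance $C+w_0$, as it must be.

For any model obeying (A1), the solution is also unique if $C_N$ is sufficiently close in norm to a fixed covariance acting point by point. In that case $w\mapsto m(w)^{-1}-w$ has a small derivative, and its composition with $\tau\mapsto J(\tau)^{-1}-\tau$ is a contraction. In general, uniqueness is a question in $r(r+1)/2$ unknowns, which is three for data pairs.

### 3.2 A covariance for which the forecast fails

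Fix a large integer $\sigma$, and take the periodic lattice $\mathbb Z_L^2\times\mathbb Z_{\sigma L}^2$, with $N=\sigma^2L^4$ sites. Each site carries $r=6$ numbers, one for each unit square based there, so a data set is a lattice 2-form. Let $d$ be the lattice exterior derivative, for which $d^2=0$ and $\|d\|^2\le16$. Let $\mathbf 1$ be the indicator of the squares in the $(1,2)$ directions.

The latent values $n$ are independent integers, with probability proportional to $\exp(-|n-\theta\mathbf 1|^2/2\sigma^2)$. Thus $\theta$ locates the envelope of a comb-shaped population. We observe $n$ with gaussian errors whose total covariance satisfies
$$\tfrac12\Omega_*\preceq C_{\rm tot}^{-1}\preceq\Omega_*,\qquad \Omega_*=\sigma^{-4}+\epsilon^{-2}d^Td.\tag{20}$$
By polynomial approximation, (20) contains a polynomial in $d^Td$ that does not depend on $L$. This is a stationary covariance of finite range. After a small part of the error is moved into $U$, the model satisfies (A1) and the spectral bounds of (A2).

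**Theorem 2.** *There are constants $c,\epsilon>0$ with the following property. For every $k$ there is a $\sigma$ such that, for all large $L$, every $\theta$ and every covariance obeying (20):*

*(i) the exact Fisher information is at least $cL^4$;*

*(ii) for each integer $|j|\le k$, the laws of the data at $\theta$ and at $\theta+j(1+\sigma^{-2})L^{-2}$ are within $1/k$ in total variation.*

So two values at least $k\sqrt c$ forecast standard deviations apart are almost indistinguishable, and no analysis of the data can deliver the forecast at both. The failure occurs at every $\theta$ and on an open set of covariances.

The reason is that the data measure the mean flux of $n$ through the $(1,2)$ planes accurately, but only modulo one. The Fisher matrix registers the accuracy and misses the ambiguity. The proof is in Appendix D.

## 4 Conclusions

For randomly oriented covariances, under (A1) and (A2), the nonlinear errors-in-variables problem reduces to a calculation for one point. Equation (3) gives the effective error covariance, and equation (5) gives the limiting Fisher matrix. Theorem 1 shows that this matrix also describes the likelihood surface and, for identifiable models, the posterior.

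When (3) has several solutions, we prove the result along subsequences and away from countably many noise levels. We do not give an explicit rule for selecting the solution.

Theorem 2 shows that the gaussian form of the likelihood does not extend to all covariances, even stationary ones of finite range. The example is specially built and uses periodic boundaries. Deciding which fixed covariances are safe remains open.

## Appendix A: Proof of Lemma 1

Averaging over the noise level is a standard device in Bayesian inference (e.g. Barbier 2021). We use it in the martingale form of stochastic localisation (Eldan 2013).

Let $\Omega_1$ be the precision at $s=1$. The data at level $s$ are equivalent to the path, up to time $s$, of $s\Omega_1^{1/2}U+\mathsf B_s$, with $\mathsf B$ a Brownian motion. For $f(U,O)\in L^2$, the martingale $\langle f\rangle_s$ has diffusion coefficient $\Omega_1^{1/2}{\rm Cov}_s(U,f)$. Hence
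$$\int\mathbb E|{\rm Cov}_s(U,f)|^2\,ds\le{\rm const}\cdot\mathbb Ef^2 .$$
Put $\tilde U=U-\mathbb EU$. Apply this bound to the coordinates of $(\tilde U_i,(\Omega_1\tilde U)_i)$ and to their pairwise products, and average over $i$. Add the bounds for the countably many $\Phi$, with summable weights.

By Fatou's lemma, for almost every $s$ the resulting integrand is bounded along a subsequence. In particular $\mathbb E\,{\rm Tr}\,\Sigma^2=O(N)$, and the first claim of (c) holds.

If $x,x'$ are two of the coordinates just listed and $y_i=(x-\langle x\rangle)(x'-\langle x'\rangle)$, then
$$\langle ey_i\rangle={\rm Cov}(U,xx')-\langle x\rangle{\rm Cov}(U,x')-\langle x'\rangle{\rm Cov}(U,x).$$
Hölder's inequality completes (c).

For (b), we have $\mathbb E(e^TMe')^2\le\|M\|^2\,\mathbb E\,{\rm Tr}\,\Sigma^2=O(N)$ and $\mathbb E(x\cdot e)^2\le\mathbb E\|\Sigma\|=O(\sqrt N)$. Since $|e|=O(\sqrt N)$ in every $L^p$, interpolation gives the claim about $x\cdot e$.

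For a standard gaussian vector $g$ and a smooth field $k$, the second-order Stein inequality (see Bellec & Zhang 2021) is
$$\mathbb E(g\cdot k-{\rm div}\,k)^2\le\mathbb E|k|^2+\mathbb E\|\nabla k\|_F^2 .$$
Take $g=\Omega^{1/2}\xi$ and $k=\Omega^{1/2}Me$, with $U,O$ fixed. Since $\nabla_Ze=-\Sigma\Omega$ is a function of the data, $\xi^T\Omega Me$ has mean posterior variance $O(N)$.

The gaussian quadratic form $\xi^T\Omega M\xi$ has the same property. Hence so does their sum, $\xi^T\Omega MCb$. As $M$ is arbitrary and $\xi=Cb-e$, the claims about $e^TMb$ and then $e^TMe$ follow.

For (a) we may assume $M\succeq0$. Observe in addition the process $uM^{1/2}U+\mathsf B'_u$ for $0\le u\le\eta$, and let $e_u$ be the resulting estimation error. This is less informative than raising $s$ by a constant times $\eta$. Regularity of $s$ thus gives
$$\lim_{\eta\to0}\ \limsup_N\ \sup_{u\le\eta}\ \mathbb E|e_u-e|^2/N=0 .$$
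Compare the law of the new observation given $U$ with its law given the data. By Girsanov's theorem (cf. Venkat & Weissman 2012), the log-likelihood ratio is
$$\iota=\int_0^\eta M^{1/2}e_u\cdot d\mathsf B'_u+\tfrac12\int_0^\eta e_u^TMe_u\,du .$$
It is also given by an average over a posterior sample $U'$:
$$\iota=-\ln\Big\langle\exp\big\{\mathsf B'_\eta\cdot M^{1/2}(U'-U)-\tfrac\eta2(U'-U)^TM(U'-U)\big\}\Big\rangle .$$

The second form has gradient $O(\sqrt N)$ in $(U,g,\mathsf B'_\eta)$, and gradient $O(N)$ in $O$, both in $L^2$. The Poincaré constant of $SO(N)$ is $O(1/N)$. That of $p$ is finite, because smoothing its Lipschitz part writes $-\ln p$ as a uniformly convex function plus a bounded one (see Bakry, Gentil & Ledoux 2014). Thus ${\rm Var}\,\iota=O(N)$.

Dividing the first form by $N\eta$, and letting $N\to\infty$ and then $\eta\to0$, proves (a) in $L^1$. The moment bounds give it in every $L^p$. ∎

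## Appendix B: Proof of Lemma 2

Integration by parts over rotations is familiar in random matrix theory (Pastur & Vasilchuk 2000). We combine it with a shift of the data.

For an antisymmetric $N\times N$ matrix $G$, let $X_G$ be the vector field on $(O,U,Z)$ given by
$$X_GO=GO,\qquad X_GU=0,\qquad X_GZ=(GC-CG)b.$$
Put $Q_G(e)=(\Omega e)^TGe$. Using $\Omega\xi=b-\Omega e$ and completing the square,
$$X_G\big(-\tfrac12\xi^T\Omega\xi\big)=Q_G(e)-b^TGCb .$$
Consequently, for a function $f$ of $U$,
$$X_G\langle f\rangle={\rm Cov}(f,Q_G),\quad X_G\hat U=\langle e'Q_G(e')\rangle,\quad X_Gb=-\Omega X_G\hat U,\quad X_GM=GM-MG.\tag{B1}$$
Since $\nabla_Zb=\Omega-\Omega\Sigma\Omega$, the divergence of $X_G$ is $-2\langle Q_G\rangle$. Integration by parts gives
$$\mathbb E\big[X_G\Theta+\Theta\{Q_G(e)-b^TGCb-2\langle Q_G\rangle\}\big]=0 .$$

Now let $h,k\in\mathbb R^N$ be single columns of two fields. Let $G_{ij}$ be the $(i,j)$ matrix unit minus its transpose, and write $X_{ij}=X_{G_{ij}}$. Apply the last identity with $G_{ij}$ and $\Theta h_ik_j/N$, and sum over $i,j$. With $G=(hk^T-kh^T)/N$, this gives
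$$\mathbb E\,\Theta\{Q_G(e)-b^TGCb\}=\mathbb E\Big[2\Theta\langle Q_G(e')\rangle-X_G\Theta-\frac\Theta N\sum_{ij}\big(h_iX_{ij}k_j+k_jX_{ij}h_i\big)\Big].\tag{B2}$$
Here $G$ is held fixed in derivatives and in averages over $e'$.

Take $k$ to be a column of $e$. The left side of (B2) is $N$ times an entry of (9), without $E_h$. We estimate the right side term by term. Throughout, $\Lambda$ denotes a variable bounded in every $L^p$, and products are estimated by Hölder's inequality.

*The first two terms.* Let
$$\rho=\|G\|+\big\langle(1+|e'|/\sqrt N)\,|Q_G(e')|\big\rangle .$$
By (B1), the vectors $\hat U$, $Me$ and $Mb$ have $X_G$-derivatives of length at most $\Lambda\sqrt N\rho$. So every slow variable obeys $|X_G\Theta|\le\Lambda\rho$.

The form $Q_G(e')$ is a finite sum of products $\pm N^{-1}(h\cdot x')(k\cdot y')$, where $x',y'$ are columns of $e'$ or $\Omega e'$. By Lemma 1(b), $h\cdot x'/N\to0$ in every $L^p$, and $k\cdot y'=O(\sqrt N)$ in $L^2$. Thus $\mathbb E\Lambda\rho=o(\sqrt N)$.

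Derivatives of $h$ through a slow argument give terms of the same form, with $h$ replaced by its derivative in that argument.

*The derivative of $k$.* By (B1), $N^{-1}\sum_{ij}h_iX_{ij}k_j$ is a finite sum of terms $\langle(h\cdot x')\,e'^TM'e'\rangle/N$, with $M'$ equivariant. Since $\langle x'\rangle=0$, the quadratic form may be centred. Lemma 1(b) then gives $o(\sqrt N)$.

*The derivative of a local field through $\hat U$ and $b$.* By (B1) this is a finite sum of terms $N^{-1}\sum_i\Lambda_i\,e^TM'\langle e'y_i'\rangle$, with $y_i'$ as in Lemma 1(c). Write $M'\langle e'y_i'\rangle$ as its length times a unit vector. Lemma 1(b,c) gives $o(\sqrt N)$.

*The derivative of $h=Me$.* The part through $\hat U$ is a finite sum of terms $\langle(e'^TM'e')(k\cdot y')\rangle/N$. Subtract the expectation of the quadratic form, using $\langle y'\rangle=0$. Lemma 1(a,b) gives $o(\sqrt N)$.

The part through $M$ is, in matrix form,
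$$\frac1N\sum_{ij}\big((G_{ij}M-MG_{ij})e\big)_i\,e_j^T=N\big\{[Me,e]-({\rm tr}\,M)P\big\}+O(|e|^2/N).$$
This supplies $E_h$ and proves (9).

For (10), take $k$ to be a column of $b$. Apart from $b^TGCb$ and terms bounded by $\Lambda\|G\|$, every term of (B2) then contains a factor $h\cdot x'$, $b^TM'e'$ or $b^TM'e$, multiplied by a variable of type $\Lambda$. Each is $o(N)$ by Lemma 1(b). ∎

## Appendix C: Proof of Lemma 3

We prove the claim for densities proportional to $\exp\{-\frac12(u-c)^TA(u-c)+\ell(u)\}$. Here $A$ stays in a compact set of positive-definite matrices, $\ell$ is uniformly Lipschitz in $u$, and all ingredients are tame in $u$ and in any further parameters. Marginals and conditionals of such a density have the same form, and conditional means of tame functions are tame.

In one dimension put $h(u)=\pi(u)^{-1}\int_{-\infty}^u(f-\pi f)\pi$. Then
$$h(u)=\int_0^\infty\{f(u-x)-\pi f\}\,e^{-Ax^2/2+Ax(u-c)+\ell(u-x)-\ell(u)}\,dx .$$
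For $u\le c$, the exponential is at most $e^{-Ax^2/2+{\rm const}\cdot x}$, and differentiation produces only polynomial factors. For $u\ge c$, integrate from $+\infty$ instead. Hence $h$ is tame.

In higher dimensions, induction gives a solution $\bar h$ for the marginal of $u_1,\dots,u_{r-1}$ and the conditional mean of $f$. The remainder $f-\pi f-{\rm div}((\bar h,0)\pi)/\pi$ is tame and has conditional mean zero. The one-dimensional formula, applied in $u_r$, supplies the last component. ∎

## Appendix D: Proof of Theorem 2

The construction is suggested by the massless phase of four-dimensional abelian gauge theory (Fradkin & Shenker 1979; Fröhlich & Spencer 1982) and by topological codes (Dennis et al. 2002). The exchange of clusters is a known device (e.g. Sheffield 2005). The proof uses no theorem from these papers.

### D1 The Fisher information is large

By (20), the data allow us to simulate $dn+\sqrt2\,\epsilon g$, with $g$ standard gaussian. Rounding gives $dn+\eta$. The $\eta$ are independent integer errors on the cubes of the lattice, independent of $n$, and are nonzero with a probability $p_\epsilon$ that vanishes as $\epsilon\to0$. Since $d^2=0$, we also know $d\eta$.

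Let $\Xi(n)=\mathbf 1\cdot n/(\sigma L)^2$ be the mean flux through the $(1,2)$ planes. For a closed form this equals the flux through one fixed plane. The difference of these two functionals therefore factors through $d$. So there is a real 3-form $\alpha$ with
$$\alpha\cdot dn=\Xi(n)\pmod 1\qquad\text{for every integer 2-form }n .$$
Put $\psi=\mathbb E[e^{2\pi i\alpha\cdot\eta}\,|\,d\eta]$. The statistic $Y=\bar\psi\,e^{2\pi i\alpha\cdot(dn+\eta)}$ obeys
$$|Y|\le1,\qquad \mathbb E_\theta Y=\mathbb E|\psi|^2\ \mathbb E_\theta e^{2\pi i\Xi}.$$

We claim that $\mathbb E|\psi|^2\ge\frac12$. Let $\eta'$ be a copy of $\eta$, independent of it given $d\eta$. Split $\eta-\eta'$ into connected components $\kappa$, two cubes being adjacent when they bound a common 4-cell.

Each $\kappa$ is closed. Exchanging $\eta$ and $\eta'$ on its support thus preserves their joint law and reverses the sign of $\kappa$. Hence
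$$\mathbb E|\psi|^2=\mathbb E\prod_\kappa\cos(2\pi\alpha\cdot\kappa)\ge1-2\pi^2\,\mathbb E\sum_\kappa{\rm dist}(\alpha\cdot\kappa,\mathbb Z)^2 .$$

At least half of a component lies in the support of $\eta$, or at least half lies in that of $\eta'$. Counting connected sets, a given cube therefore lies in a component of size $l$ with probability at most $({\rm const}\cdot p_\epsilon^{1/2})^l$. For small $\epsilon$, components with $l\ge L/2$ contribute $o(1)$.

A smaller component is a 1-cycle of the dual lattice, contained in a box of side $l$. Contracting it along the axes gives an integer 2-form $n_\kappa$ with $dn_\kappa=\kappa$ and $\|n_\kappa\|_1\le4l\|\kappa\|_1$. Therefore
$${\rm dist}(\alpha\cdot\kappa,\mathbb Z)\le4l\|\kappa\|_1/(\sigma L)^2 .$$
The expected sum of squares is at most $N/(\sigma L)^4\le1$ times a quantity that vanishes with $\epsilon$. This proves the claim for a fixed small $\epsilon$.

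The score of $n$ is $L^2(\Xi-\mathbb E\Xi)$. Uniformly in $\theta$, $\Xi-\mathbb E\Xi$ is asymptotically gaussian, with a variance $v$ that lies in $[\frac12,2]$ for large $\sigma$. Hence
$$|\partial_\theta\mathbb E_\theta e^{2\pi i\Xi}|=L^2\big(2\pi ve^{-2\pi^2v}+o(1)\big).$$
The Cramér–Rao inequality $F_N\ge|\partial_\theta\mathbb E_\theta Y|^2$ proves (i).

### D2 Distant parameters are indistinguishable

By (20), the data can be simulated from $dn$ and $y=n+\sigma^2g'$, with $g'$ standard gaussian. It suffices to compare the laws of $(dn,y)$.

Put $\sigma_1^2=\sigma^2/(1+\sigma^{-2})$. The joint weight of $(n,y)$ is
$$\exp\Big(-\frac{|n-c|^2}{2\sigma_1^2}-\frac{|y-\theta\mathbf 1|^2}{2(\sigma^2+\sigma^4)}\Big),\qquad c=\frac{\theta\mathbf 1+y/\sigma^2}{1+\sigma^{-2}}.\tag{D1}$$
Its total mass is proportional to $\vartheta_\sigma(\theta)^N$, where $\vartheta_\sigma(x)=\sum_{l\in\mathbb Z}e^{-(x+l)^2/2\sigma^2}$. The shift of $\theta$ in (ii) moves $c$ by $u=j\mathbf 1/L^2$.

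*Auxiliary variables.* Put $\rho^2=\sigma_1^2/32$ and $Q=(\sigma_1^2-\rho^2dd^T)^{-1}$, so that $0\prec Q\preceq2/\sigma_1^2$. By gaussian convolution, the first factor of (D1) is proportional to
$$\int\exp\big(-\tfrac12x^TQx-|a|^2/2\rho^2\big)\prod_{\rm edges}{\rm d}a,\qquad x=n+da-c,$$
where $a$ ranges over real 1-forms.

Absorb $d\lfloor a\rfloor$ into $n$, which leaves $dn$ unchanged. Each edge variable now lies in $[0,1)$ and has weight $\vartheta_\rho$. Split this weight as $\min\vartheta_\rho+(\vartheta_\rho-\min\vartheta_\rho)$, and call an edge *pinned* when the second term is chosen.

Given all other variables, edges are pinned independently, each with probability at most $p_\sigma=1-\min\vartheta_\rho/\max\vartheta_\rho$. This tends to zero as $\sigma\to\infty$. The pinned set is therefore dominated by subcritical percolation.

*A change of variables.* The form $u$ is closed and has integer flux through every coordinate plane. So $u=dA-n_0$, for a real 1-form $A$ and a closed integer 2-form $n_0$.

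A pinned cluster with $l<L/2$ edges lies in a box of side $l$. In that box $n_0$ has an integer primitive, and $u$ has a primitive bounded by $|j|l/L^2$. Let $B$ be the latter on the edges of the cluster. Then $A-B$ is, on the cluster, an integer form plus a gradient. Distinct clusters share no vertices, so all these gradients can be removed by subtracting a single gradient from $A$.

On larger clusters let $B$ be the fractional part of $A$, and on unpinned edges let $B=0$. Then $A-B$ is an integer on every pinned edge, and $|B|\le4|j|l^2/L^2$ on a cluster of size $l$. Counting clusters gives
$$\mathbb E|B|^2\le{\rm const}\cdot j^2L^{-4}Np_\sigma={\rm const}\cdot j^2\sigma^2p_\sigma .$$

For each pinned set, change variables to
$$a'=(a-A+B)\bmod1,\qquad n'=n+n_0+d\lfloor a-A+B\rfloor .$$
This bijection preserves the reference measure, the value of $dn$, and $a$ on pinned edges. It turns $x-u$ into $x'-dB$. The shifted model is thus represented by the original weight, with $x$ replaced by $x-dB$ and with $\theta$ shifted in the second factor of (D1).

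*The divergence.* For the shift $-j$, use $-A$, $-n_0$ and $-B$. Add the Kullback–Leibler divergences from the original model to the two shifted ones, on the enlarged space. All terms linear in the shift cancel. With $\Delta=j(1+\sigma^{-2})L^{-2}$, the sum is
$$\mathbb E\,(dB)^TQ\,dB+\frac{N\Delta^2}{\sigma^2+\sigma^4}+N\ln\frac{\vartheta_\sigma(\theta+\Delta)\,\vartheta_\sigma(\theta-\Delta)}{\vartheta_\sigma(\theta)^2}.$$
Poisson summation gives $(\ln\vartheta_\sigma)''=O(e^{-2\pi^2\sigma^2})$. The sum is therefore at most
$${\rm const}\cdot j^2\big(p_\sigma+\sigma^{-2}+\sigma^2e^{-2\pi^2\sigma^2}\big),$$
uniformly in $L$ and $\theta$.

Each divergence is non-negative, and can only decrease when we pass to the data. Choosing $\sigma$ large and applying Pinsker's inequality proves (ii). ∎
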